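# Common Multipliers, Controllable Imaginary Modes, and a No-Gap Π Test for Periodic Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—A steady state is compared with all uniformly close periodic processes, of every period, without normality assumptions. For a convex control set and arbitrary linearized dynamics, a single multiplier is shown to satisfy the second-order necessary condition for all variations that have a given critical mean and no resonant component. The condition includes the curvature of the control set and strengthens Bernstein's generalized Π test. Suppose next that the imaginary modes of the linearization, if any, can be controlled along directions that are locally unconstrained and free of first-order cost. For an arbitrary control set we then obtain a condition that is necessary for local optimality and whose strict form is equivalent to quadratic growth, uniform in the period, of the larger of excess cost and constraint violation. An example shows that this test detects improvements which no fixed-period test can detect.

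## I. INTRODUCTION

Consider a plant

$$\dot x(t)=f(x(t),u(t)),\qquad u(t)\in U_c,$$

whose cost and side constraints are functions of the averages

$$y=\frac1\tau\int_0^\tau \tilde f(x(t),u(t))\,dt .$$

Given a best steady state, one asks whether small periodic oscillations can do better. When they can, the problem is called locally proper.

The standard tool is the Π test [2], [3], which looks for a frequency at which a Hermitian matrix $\Pi(\omega)$ fails to be positive semidefinite. Bernstein and Gilbert [4] established the test under a normality condition, together with sufficient conditions for steady-state optimality, for an open control set. Control sets defined by inequalities were considered in [5]. Bernstein [1] removed normality and admitted any convex $U_c$. Colonius [6], [7] developed the theory for functional differential systems, and second-order conditions at periodic orbits appear in [8].

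The test of [1] has three limitations. First, one variation must make the second variation negative for all multipliers at once. This is impossible when two multipliers are negatives of each other. Second, the variation must be critical and take its values in $U_c$, so that a curved boundary may leave no variation to test. Third, there is no converse. The concluding section of [1] leaves open the problem of sufficient conditions with control constraints and without normality.

On a fixed time interval much more is now known, including no-gap conditions with nonunique multipliers [9], [10], curvature terms for general constraint sets [11]–[14], and informative conditions at abnormal points [15]. These results do not settle the periodic problem, in which one neighborhood must serve all periods. In Example 6.1 the steady state is a strict local minimum for each fixed period, with the same growth constant, and yet the problem is locally proper.

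The present paper addresses all three limitations. Theorem 3.1 keeps the hypotheses of [1] on the data, exchanges the order of "variation" and "multiplier," and adds the curvature term. Theorem 4.1, the main result, gives no-gap conditions that are uniform in the period. It allows any control set and any set of multipliers, and it requires controllability of the imaginary modes in the sense of Assumption 4.1. It thus solves the problem left in [1] under that assumption, which Example 6.4 shows cannot be dropped. Unlike the tests of [1], ours do not specify the period of the improving controls.

Several ingredients are borrowed. Convexification by time shifts underlies the lossless S-procedure of Megretski and Treil [16] and Yakubovich [17]. Related duality for long-run averages is used in periodic optimization [18] and in dissipativity theory [19]. The measure of growth comes from [9], the use of second-order tangents from [11], [12], and the second subderivative from [20]. To our knowledge, the period-uniform equivalence and the common-multiplier conditions in this generality are new.

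Section II formulates the problem. Section III gives necessary conditions for convex control sets, and Section IV gives the no-gap conditions. Explicit tests are derived in Section V, followed by examples in Section VI and remarks in Section VII. The proofs occupy Appendices A–E.

## II. GENERAL NOTATION AND PROBLEM FORMULATION

Let $j\triangleq\sqrt{-1}$, let $|\cdot|$ be the Euclidean norm, and let $*$ denote conjugate transpose. For a periodic function $\phi$, write $\langle\phi\rangle$ for its average over a period and $\|\phi\|_q\triangleq\langle|\phi|^q\rangle^{1/q}$. We call $\|\phi\|_\infty$ the *size* of $\phi$.

Let $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^l$ and $U_c\subset\mathbb R^m$. Let $g\triangleq(g_0,\dots,g_r,h)$, where $h$ has $s$ components and $r,s\ge0$. The functions $f,\tilde f,g$ are $C^2$. A *process* is a periodic pair $p=(x,u)$, of any period, such that $x$ is absolutely continuous, $u$ is bounded and measurable, and $\dot x=f(x,u)$ and $u\in U_c$ almost everywhere. Its *output* is $y(p)\triangleq\langle\tilde f(p)\rangle$.

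### Optimal Periodic Control Problem (OPC)

Minimize $g_0(y(p))$ over all processes satisfying

$$g_i(y(p))\le0\quad(1\le i\le r),\qquad h(y(p))=0. \tag{2.1}$$

Processes satisfying (2.1) are *admissible*. Fixing the period gives OPC($\tau$), and restricting to constant processes gives the optimal steady-state problem OSS.

We study a given admissible steady state. After translating and discarding inactive constraints, we may assume that it is $p=0$ and that $f,\tilde f,g$ vanish at zero. The origin is a *local steady-state minimum* of OPC if all admissible processes of sufficiently small size have nonnegative cost. OPC is *locally proper* if the origin is a local minimum of OSS but not a local steady-state minimum of OPC.

With $y=y(p)$, define

$$\sigma(p)\triangleq\max\{g_0(y),\dots,g_r(y),|h_1(y)|,\dots,|h_s(y)|\}.$$

We say that *uniform growth* holds if there exist $c,R>0$ such that

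$$\sigma(p)\ge c\|p\|_2^2\quad\text{for every process of size at most }R. \tag{2.2}$$

For admissible processes (2.2) gives $g_0(y(p))\ge c\|p\|_2^2$, so the origin is then a strict local steady-state minimum.

A bar denotes evaluation at the origin. As in [1], let

$$A\triangleq\bar f_x,\quad B\triangleq\bar f_u,\quad C\triangleq\bar{\tilde f}_x,\quad D\triangleq\bar{\tilde f}_u,\quad M\triangleq\bar g_y .$$

For $\xi=(\alpha,\lambda)\in\mathbb R^{1+r+s}\times\mathbb R^n$, put $\mu\triangleq M^T\alpha$ and

$$L\triangleq\alpha^Tg(y)+\lambda^Tf(x,u)+\mu^T(\tilde f(x,u)-y).$$

Let $\mathcal T$ be the contingent cone of $U_c$ at zero, that is, the set of limits of $u^k/\varepsilon_k$ with $u^k\in U_c$ and $\varepsilon_k\downarrow0$. The set of *multipliers* is

$$\mathfrak M\triangleq\{\xi:\ |\xi|=1,\ \ \alpha_0,\dots,\alpha_r\ge0,\ \ \bar L_x=0,\ \ \bar L_u\nu\ge0\ \text{ for }\nu\in\mathcal T\}.$$

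A *variation* is a periodic solution $w=(z,v)$ of $\dot z=Az+Bv$ with $v$ bounded and measurable. It is *feasible* if $v\in U_c$ almost everywhere. Its mean belongs to $\mathcal N\triangleq\ker[A\ \ B]$. For $a=(\zeta_0,\nu_0)\in\mathcal N$, let

$$\eta(a)\triangleq C\zeta_0+D\nu_0,\qquad \ell_\xi(a)\triangleq\eta(a)^T\bar L_{yy}\,\eta(a).$$

Let $d(a)$ be the largest of zero, the first $r+1$ components of $M\eta(a)$, and the absolute values of its last $s$ components. The mean $a$ is *critical* if $d(a)=0$.

Let $Q_\xi(z,v)$ be the Hermitian form given by the Hessian of $L$ with respect to $(x,u)$ at the origin, and set

$$\Phi_\xi(w)\triangleq2\bar L_u\langle v\rangle+\langle Q_\xi(w)\rangle .$$

When $G(\omega)\triangleq(j\omega I-A)^{-1}B$ exists, the Π matrix is defined by $\nu^*\Pi(\omega,\xi)\nu=Q_\xi(G(\omega)\nu,\nu)$. Let $\Omega$ be the set of real $\omega\ne0$ for which $j\omega$ is an eigenvalue of $A$. A period $\tau$ is *nonharmonic* if no integer multiple of $2\pi/\tau$ lies in $\Omega$. For such a period, if $v$ has Fourier coefficients $\nu_k$, then

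$$\langle Q_\xi(w)\rangle=Q_\xi(\langle w\rangle)+2\sum_{k\ge1}\nu_k^*\,\Pi(2\pi k/\tau,\xi)\,\nu_k. \tag{2.3}$$

In this notation, [1, Theorem 4.1] reads as follows. If $U_c$ is convex, $\tau$ is nonharmonic, and the origin is a local minimum of OPC($\tau$), then $\mathfrak M\neq\emptyset$ and

$$\max_{\xi\in\mathfrak M}\{\langle Q_\xi(w)\rangle+\ell_\xi(\langle w\rangle)\}\ge0 \tag{2.4}$$

for each feasible variation of period $\tau$ with critical mean. The generalized Π test [1, Theorem 5.1] is the contrapositive for a constant plus one sinusoid.

## III. NECESSARY CONDITIONS FOR STEADY-STATE OPTIMALITY IN OPC

In this section $U_c$ is convex and nothing is assumed about $A$ and $B$. Call a variation *forced* if it has no Fourier component at a frequency in $\Omega$. Every variation with a nonharmonic period is forced.

A bounded measurable function $v'$, with the same period as $v$, is a *correction* of $v$ if there are measurable $U_c$-valued controls $u_\varepsilon$ of that period such that

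$$\|u_\varepsilon-\varepsilon v-\tfrac12\varepsilon^2v'\|_\infty=o(\varepsilon^2)\qquad(\varepsilon\downarrow0).$$

A feasible variation has the correction $v'=0$. Nonzero corrections allow the control to follow a curved boundary.

**Theorem 3.1:** Suppose $U_c$ is convex and the origin is a local steady-state minimum of OPC. Then for each critical $a\in\mathcal N$ there exists $\xi\in\mathfrak M$ such that

$$\langle Q_\xi(w)\rangle+\ell_\xi(a)+\bar L_u\langle v'\rangle\ge0 \tag{3.1}$$

for all forced variations $w=(z,v)$ with mean $a$, of all periods, and all corrections $v'$ of $v$.

The proof is in Appendix B. Taking $v'=0$ yields (2.4) for every nonharmonic period, with a multiplier that depends only on the mean. Sinusoidal variations give the following test.

**Corollary 3.1:** Suppose $U_c$ is convex, the origin is a local minimum of OSS, and $a=(\zeta_0,\nu_0)\in\mathcal N$ is critical. Assume that for each $\xi\in\mathfrak M$ there exist $\omega>0$, $\omega\notin\Omega$, and $\nu_1\in\mathbb C^m$ such that $\nu_0+\operatorname{Re}(\nu_1e^{jt})\in U_c$ for all $t$ and

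$$Q_\xi(a)+\ell_\xi(a)+\tfrac12\nu_1^*\Pi(\omega,\xi)\nu_1<0 .$$

Then OPC is locally proper.

In [1, Theorem 5.1] the same $\omega$ and $\nu_1$ must serve every multiplier, and all harmonics of $\omega$ must avoid $\Omega$. Neither restriction is present here.

## IV. NO-GAP CONDITIONS UNIFORM IN THE PERIOD

From now on $U_c$ may be any set containing zero, unless stated otherwise. The *center component* of $z$ is its spectral projection for the eigenvalues of $A$ on the imaginary axis, zero included.

**Assumption 4.1:** There is a closed convex cone $S\subset\mathbb R^m$ such that:

1. $u+\nu\in U_c$ for all sufficiently small $u\in U_c$ and $\nu\in S$;
2. $\bar L_u\nu=0$ for all $\xi\in\mathfrak M$ and $\nu\in S$;
3. the center component of $\dot z=Az+Bv$ can be steered from any value to zero in finite time by a bounded control with values in $S$.

If $A$ has no eigenvalue on the imaginary axis, the assumption holds for every $U_c$, with $S=\{0\}$. If $0\in\operatorname{int}U_c$, we may take $S=\mathbb R^m$, and the assumption says that $\operatorname{rank}[j\omega I-A\ \ B]=n$ for all real $\omega$. If $U_c$ is polyhedral, items 1 and 2 hold for the face of $\mathcal T$ on which all the $\bar L_u$ vanish. Nothing is required of the side constraints (2.1).

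Sequences below are indexed by infinite subsets of the positive integers. A *null sequence* consists of nonzero feasible variations $w^k$, of arbitrary periods, whose sizes tend to zero. A *critical sequence* $\mathbf a=(a^k)$ consists of points of $\mathcal N$ with

$$a^k\to0,\qquad d(a^k)=O(|a^k|^2).$$

The zero sequence is critical. A null sequence *follows* $\mathbf a$ if its indices are among those of $\mathbf a$ and $\langle w^k\rangle=a^k+O(|a^k|^2)$. With $\inf\emptyset=+\infty$, define

$$\kappa(\xi)\triangleq\inf_{\text{null sequences}}\ \liminf_k\frac{\Phi_\xi(w^k)}{\|w^k\|_2^2},$$

$$\kappa(\xi,\mathbf a)\triangleq\inf_{\text{null sequences following }\mathbf a}\ \liminf_k\frac{\Phi_\xi(w^k)+\ell_\xi(\langle w^k\rangle)}{\|w^k\|_2^2}.$$

These indices depend only on $U_c$ and on the first two derivatives of the data at the origin. The first involves no side constraint and no restriction on the mean or the spectrum of the variations.

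**Theorem 4.1:** Suppose Assumption 4.1 holds.

a) If the origin is a local steady-state minimum of OPC, then every critical sequence has a subsequence $\mathbf a$ for which some $\xi\in\mathfrak M$ satisfies

$$\kappa(\xi)\ge0,\qquad\kappa(\xi,\mathbf a)\ge0. \tag{4.1}$$

b) Uniform growth holds if and only if every critical sequence has a subsequence $\mathbf a$ for which some $\xi\in\mathfrak M$ satisfies

$$\kappa(\xi)>0,\qquad\kappa(\xi,\mathbf a)>0. \tag{4.2}$$

The proof is in Appendices C and D. If $\ell_\xi\ge0$, then $\kappa(\xi,\mathbf a)\ge\kappa(\xi)$. Hence one multiplier decides the question for the usual isoperimetric problem.

**Corollary 4.1:** Suppose Assumption 4.1 holds. If the origin is a local steady-state minimum of OPC, then $\kappa(\xi)\ge0$ for some $\xi\in\mathfrak M$. If $g_0,\dots,g_r$ are convex and $h$ is affine, then uniform growth holds if and only if $\kappa(\xi)>0$ for some $\xi\in\mathfrak M$.

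*Remark 4.1:* Suppose Assumption 4.1 holds and all multipliers have $\alpha_0>0$. Then uniform growth is equivalent to the inequality $g_0(y(p))\ge c\|p\|_2^2$, for some $c>0$, on small admissible processes. Indeed, adjoin $\|p\|_2^2$ to the output and apply part a) to the cost $g_0-c\|p\|_2^2$. The multipliers are unchanged and both indices decrease by $2c\alpha_0$, so (4.2) follows.

## V. THE NO-GAP Π TEST

We now evaluate the indices. The proofs of Proposition 5.1 and Theorem 5.2 are in Appendix E.

For convex $U_c$ and $\xi\in\mathfrak M$, let $\chi_{\xi,\varepsilon}(\nu)$ equal $2\bar L_u\nu/\varepsilon$ if $\varepsilon\nu\in U_c$, and $+\infty$ otherwise. The curvature of $U_c$ is described by the second subderivative [20, Ch. 13]

$$\chi_\xi(\nu)\triangleq\liminf_{\varepsilon\downarrow0,\ \nu'\to\nu}\chi_{\xi,\varepsilon}(\nu').$$

This function is nonnegative, lower semicontinuous and positively homogeneous of degree two, with $\chi_\xi(0)=0$. For polyhedral $U_c$ it is zero on $\mathcal T\cap\ker\bar L_u$ and $+\infty$ elsewhere.

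**Proposition 5.1:** Suppose Assumption 4.1 holds, $U_c$ is convex, and $\xi\in\mathfrak M$. Then

$$\kappa(\xi)\ge\inf_{w\ne0}\frac{\langle Q_\xi(w)+\chi_\xi(v)\rangle}{\|w\|_2^2}, \tag{5.1}$$

where $w$ ranges over all variations. Equality holds if the epigraphs of $\chi_{\xi,\varepsilon}$ converge as $\varepsilon\downarrow0$. They do so whenever $U_c$ is semialgebraic.

Combining this with Corollary 4.1 gives the next result.

**Theorem 5.1:** Suppose Assumption 4.1 holds, $U_c$ is convex and semialgebraic, and the origin is a local minimum of OSS.

a) If for each $\xi\in\mathfrak M$ some variation satisfies $\langle Q_\xi(w)+\chi_\xi(v)\rangle<0$, then OPC is locally proper.

b) Let $g_0,\dots,g_r$ be convex and $h$ affine. Then uniform growth holds if and only if there exist $\xi\in\mathfrak M$ and $c>0$ such that $\langle Q_\xi(w)+\chi_\xi(v)\rangle\ge c\|w\|_2^2$ for all variations.

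In part a) the variation may depend on the multiplier, its mean need not be critical, and the term $\ell_\xi$ is absent, even when $g$ is nonlinear.

For smooth, strictly complementary control constraints the test separates by frequency. Suppose that near zero $U_c=\{u:\varphi(u)\le0\}$, where $\varphi$ is $C^2$, $\varphi(0)=0$, and $\varphi'(0)$ is onto. Convexity is not needed, and $\varphi$ may be absent. Put $F\triangleq\ker\varphi'(0)$. Each multiplier determines a unique $\gamma\ge0$ with $\bar L_u=-\gamma^T\varphi'(0)$. Define

$$\hat Q_\xi(\zeta,\nu)\triangleq Q_\xi(\zeta,\nu)+\nu^*(\gamma^T\varphi)''(0)\nu,$$

$$\mathcal E\triangleq\{(\zeta,\nu)\in\mathbb C^n\times(F+jF):\ j\omega\zeta=A\zeta+B\nu\text{ for some real }\omega\},$$

$$\mathfrak D\triangleq\{(\zeta_0,\nu_0)\in\mathcal N:\ \nu_0\in F,\ d(\zeta_0,\nu_0)=0\}.$$

Where $G(\omega)$ exists, the value of $\hat Q_\xi$ on $\mathcal E$ is $\nu^*[\Pi(\omega,\xi)+(\gamma^T\varphi)''(0)]\nu$. Let $\mathfrak M_\Pi$ be the set of multipliers for which $\hat Q_\xi\ge0$ on $\mathcal E$. Let $\mathfrak M_\Pi^+$ be the set of those for which $\hat Q_\xi\ge c|\cdot|^2$ on $\mathcal E$ for some $c>0$.

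**Theorem 5.2:** In this setting, suppose that some multiplier has all components of $\gamma$ positive, and that $(j\omega I-A)\mathbb C^n+B(F+jF)=\mathbb C^n$ for all real $\omega$.

a) If the origin is a local steady-state minimum of OPC, then for each $a\in\mathfrak D$ there exists $\xi\in\mathfrak M_\Pi$ with $\hat Q_\xi(a)+\ell_\xi(a)\ge0$.

b) Uniform growth holds if and only if $\mathfrak M_\Pi^+\ne\emptyset$ and for each nonzero $a\in\mathfrak D$ there exists $\xi\in\mathfrak M_\Pi^+$ with $\hat Q_\xi(a)+\ell_\xi(a)>0$.

Thus the second-order conditions for OPC are those for OSS, restricted to the multipliers that pass the Π test at every frequency.

## VI. EXAMPLES

In each example $g(y)=y$, and the first component of $y$ is the cost.

*Example 6.1 (no fixed period suffices):* Let

$$\dot x=-x+u_1,\qquad U_c=\{u\in\mathbb R^3:\ u_1\ge0,\ u_3\ge|u_2|^{3/2}\},$$

and minimize $J=\langle u_3+u_1^2-2x^2\rangle$ subject to $\langle u_1-u_2\rangle=0$. At admissible steady states $J\ge u_1^{3/2}-u_1^2$, so the origin is a local minimum of OSS. The only multiplier has $\alpha_0=1$ and all other components zero.

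The constant feasible variations $z=v_1=\varepsilon$, $v_2=v_3=0$ give $\Phi_\xi=-2\varepsilon^2$. Hence $\kappa(\xi)<0$, and OPC is locally proper by Corollary 4.1. The improving controls are rare, long pulses. Take $u_1=\varepsilon$ on a fraction $\theta<\varepsilon$ of the period and zero elsewhere, with $u_2=\theta\varepsilon$ and $u_3=u_2^{3/2}$. As $\tau\to\infty$, the cost tends to $(\theta\varepsilon)^{3/2}-\theta\varepsilon^2<0$.

Now fix $\tau$, take an admissible process, and put $\nu=\langle u_1\rangle$. Jensen's inequality gives $\langle u_3\rangle\ge\nu^{3/2}$. Variation of constants gives

$$0\le x\le\frac{\tau\nu}{1-e^{-\tau}}\le(1+\tau)\nu.$$

If the size is at most $(1+\tau)^{-4}/16$, it follows that $2\langle x^2\rangle\le\frac12\langle u_3\rangle$. Also $\langle x^2\rangle\le\langle u_1^2\rangle$ and $u_2^2+u_3^2\le2u_3$. Therefore

$$J\ge\langle u_1^2\rangle+\tfrac12\langle u_3\rangle\ge\tfrac14\|p\|_2^2 .$$

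So the origin is a strict local minimum of OPC($\tau$) for every $\tau$. No criterion that establishes local properness for a fixed period, whatever its order, applies to this problem.

*Example 6.2 (opposite multipliers):* Let $U_c=\mathbb R$, $\dot x_1=-x_1+u$, $\dot x_2=u^2-2x_1^2$, and $J=\langle u^2-3x_1^2\rangle$. Every steady state has cost zero. The multipliers are the unit vectors $(\alpha_0,0,\lambda_2)$ with $\alpha_0\ge0$. Both $(0,0,1)$ and $(0,0,-1)$ occur, so (2.4) holds trivially. With $q=(1+\omega^2)^{-1}$,

$$\Pi(\omega,\xi)=2\alpha_0(1-3q)+2\lambda_2(1-2q).$$

This is negative at $\omega=1$ if $\alpha_0>0$, and it changes sign there if $\alpha_0=0$. Corollary 3.1 with $a=0$ shows that OPC is locally proper. Assumption 4.1 fails here and is not needed.

*Example 6.3 (a curved boundary):* Let $U_c=\{u_2\ge u_1^2/2\}$, $\dot x_1=x_2$, $\dot x_2=-x_1-x_2+u_1$, and $J=\langle u_2-\beta x_2^2\rangle$. The only feasible variation with critical mean is zero, so (2.4) gives no information. On $\mathcal E$,

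$$\hat Q_\xi=\Big(1-\frac{2\beta\omega^2}{\omega^4-\omega^2+1}\Big)|\nu_1|^2 .$$

By Theorem 5.2, uniform growth holds for $\beta<1/2$, and OPC is locally proper for $\beta>1/2$.

*Example 6.4 (uncontrollable imaginary modes):* Let $U_c=\mathbb R$, $J=\langle u^2-|x|^2\rangle$, and

$$\dot x_1=-x_2-\beta|x|^2x_1,\qquad\dot x_2=x_1-\beta|x|^2x_2 .$$

For $\beta=0$, free oscillations make OPC locally proper. For $\beta=1$, the only periodic state trajectory is zero, so uniform growth holds, although the unique multiplier has $\kappa(\xi)<0$. The two problems have the same derivatives up to order two at the origin, so no second-order test can separate them. In particular, Theorem 4.1 fails without item 3 of Assumption 4.1, and Theorem 3.1 fails for variations that are not forced.

## VII. CONCLUDING REMARKS

Under Assumption 4.1, the necessary and the sufficient conditions differ only in the strictness of their inequalities. When a control constraint is weakly active, the test is a positivity condition on cone-valued waveforms, and we do not claim that it reduces to a finite computation. All results concern controls that are uniformly close to the steady state. Chattering between distant control values is not covered.

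## APPENDIX A

Let $\Delta\triangleq\{\theta\in\mathbb R^N:\theta_i\ge0,\ \sum\theta_i=1\}$. For $\theta\in\Delta$, let $I_1(\theta),\dots,I_N(\theta)$ be consecutive intervals of lengths $\theta_1,\dots,\theta_N$ that partition $[0,1)$. The following standard alternative is used in both necessity proofs.

*Lemma A.1:* For a nonempty set $\mathcal B\subset\mathbb R^{r'}\times\mathbb R^{s'}$, one of the following holds.

i) There is $\xi\neq0$, with its first $r'$ components nonnegative, such that $\xi^Tb\ge0$ for all $b\in\mathcal B$.

ii) There are $b^1,\dots,b^N\in\mathcal B$ and $\delta>0$ with the following property. If $\Gamma=(\Gamma',\Gamma'')$ is continuous on $\Delta$ and $|\Gamma(\theta)-\sum\theta_ib^i|\le\delta$ for all $\theta$, then at some $\theta$ we have $\Gamma'(\theta)<0$ componentwise and $\Gamma''(\theta)=0$.

*Proof:* If i) fails, zero is interior to $\operatorname{conv}\mathcal B+(\mathbb R_+^{r'}\times\{0\})$. For small $\delta$, this set contains $(-2\delta\mathbf 1,e)$ for each vertex $e$ of a simplex in $\mathbb R^{s'}$ containing the ball $|e|\le\delta$. Represent these points by finitely many $b^i$ and interpolate. This gives an affine map $\theta(\cdot)$ from the simplex into $\Delta$ such that

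$$\sum\theta_i(e)b^i=(b'(e),e),\qquad b'(e)\le-2\delta\mathbf 1.$$

The map $e\mapsto e-\Gamma''(\theta(e))$ sends the ball into itself. At a Brouwer fixed point, $\Gamma''=0$ and $\Gamma'\le-\delta\mathbf1$. □

## APPENDIX B

We prove Theorem 3.1. We may assume that some forced variation with mean $a$ has a correction. Otherwise only $\mathfrak M\ne\emptyset$ is asserted, and this follows from the case $a=0$.

Write $\eta=\eta(a)$. For such a variation $w$, a correction $v'$, and any $\zeta'\in\mathbb R^n$, define

$$b(w,v',\zeta')\triangleq\begin{pmatrix}M\big[C\zeta'+D\langle v'\rangle+\langle\tilde f''(0)(w,w)\rangle\big]+g''(0)(\eta,\eta)\\ A\zeta'+B\langle v'\rangle+\langle f''(0)(w,w)\rangle\end{pmatrix}.$$

Apply Lemma A.1 to the set of these vectors, with $r'=1+r$ and $s'=s+n$.

In case i),

$$\xi^Tb=\bar L_x\zeta'+\bar L_u\langle v'\rangle+\langle Q_\xi(w)\rangle+\ell_\xi(a)\ge0 .$$

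Since $\zeta'$ is arbitrary, $\bar L_x=0$. For $\nu\in U_c$ and $c>0$, the function $v'+c\nu$ is also a correction, as the controls $(1-\frac12c\varepsilon^2)u_\varepsilon+\frac12c\varepsilon^2\nu$ show. Hence $\bar L_u\nu\ge0$. After normalization, $\xi\in\mathfrak M$ and (3.1) holds.

It remains to exclude case ii). Let $b^i$ arise from $(w^i,v'^i,\zeta'^i)$, with period $\tau_i$ and controls $u^i_\varepsilon$.

*Step 1: blending.* Let $\phi_i^\theta$ be the Fejér mean of order $P$ of the indicator of $I_i(\theta)$. These trigonometric polynomials are nonnegative, sum to one, and depend continuously on $\theta$. The indicators form a compact subset of $L_2(0,1)$, so the Fejér means converge to them in $L_2$ as $P\to\infty$, uniformly in $\theta$.

Let $\tau$ be a large nonharmonic period and put $\beta_i=(\tau_i/\tau)\lceil\tau/\tau_i\rceil=1+O(1/\tau)$. Define the $\tau$-periodic function

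$$w^\theta(t)=(z^\theta(t),v^\theta(t))\triangleq\sum_i\phi_i^\theta(t/\tau)\,w^i(\beta_it).$$

Define $v'^\theta$ and $u_\varepsilon^\theta$ in the same way, and put $\zeta'^\theta=\sum\theta_i\zeta'^i$. By convexity, $u_\varepsilon^\theta$ takes values in $U_c$. Thus $v'^\theta$ is a correction of $v^\theta$, uniformly in $\theta$.

Each frequency of $w^\theta-a$ has the form $\beta_i\omega+2\pi k/\tau$, where $|k|\le P$ and $\omega\notin\Omega\cup\{0\}$ is a multiple of $2\pi/\tau_i$. For fixed $P$ and large $\tau$, these frequencies remain a fixed distance from $\Omega\cup\{0\}$. The resolvent of $A$ is therefore uniformly bounded at them, and $\langle w^\theta\rangle=a$.

The residual $\rho=Az^\theta+Bv^\theta-\dot z^\theta$ has size $O(1/\tau)$. Since $a\in\mathcal N$, it contains only the frequencies just described. By Parseval's identity, the zero-mean periodic solution of $\dot e=Ae+\rho$ satisfies $\|e\|_2=O(1/\tau)$. The pair $\tilde w^\theta\triangleq(z^\theta+e,v^\theta)$ is a variation with mean $a$, bounded uniformly in $\theta$.

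In $b(\tilde w^\theta,v'^\theta,\zeta'^\theta)$, omitting $e$ causes an error $O(1/\tau)$. Replacing the $\phi_i^\theta$ by the indicators then causes an error that tends to zero as $P\to\infty$, uniformly in $\tau$ and $\theta$. The resulting vector is $\sum\theta_ib^i+O(1/\tau)$. We may thus fix $P$, and then $\tau$, so that

$$\Big|b(\tilde w^\theta,v'^\theta,\zeta'^\theta)-\sum\theta_ib^i\Big|\le\delta/2,\qquad\theta\in\Delta. \tag{B.1}$$

*Step 2: the nonlinear equation.* Since $\tau$ is nonharmonic, $x\mapsto\dot x-Ax$ is an isomorphism from the zero-mean $\tau$-periodic Lipschitz functions onto the zero-mean $\tau$-periodic $L_\infty$ functions. By the implicit function theorem, for small $\varepsilon$ the system

$$\dot x=f(x,u_\varepsilon^\theta)-\langle f(x,u_\varepsilon^\theta)\rangle,\qquad\langle x\rangle=\varepsilon\zeta_0+\tfrac12\varepsilon^2\zeta'^\theta$$

has a $\tau$-periodic solution that is continuous in $\theta$. The pair $p=(x,u^\theta_\varepsilon)$ satisfies $\|p-\varepsilon\tilde w^\theta\|_\infty=o(\varepsilon)$, uniformly in $\theta$. Taylor expansion gives, again uniformly,

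$$\Gamma(\theta)\triangleq\frac{2}{\varepsilon^{2}}\begin{pmatrix}g(\langle\tilde f(p)\rangle)-\varepsilon M\eta\\ \langle f(p)\rangle\end{pmatrix}=b(\tilde w^\theta,v'^\theta,\zeta'^\theta)+o(1).$$

By (B.1), ii), and $d(a)=0$, there is a $\theta$ at which $\langle f(p)\rangle=0$, $h=0$, and $g_0,\dots,g_r<0$. Then $p$ is an admissible process of size $O(\varepsilon)$ with negative cost. This contradicts local optimality. □

## APPENDIX C

In Appendices C–E, Assumption 4.1 is in force, and $K$ denotes constants independent of the period. Write

$$E(x,u)\triangleq f(x,u)-Ax-Bu.$$

Near zero $|E(p)|\le K|p|^2$, and $E$ has Lipschitz constant at most $KR$ on the ball of radius $R$.

*Lemma C.1:* There is a map $\mathcal G$ assigning to each bounded periodic $\phi$ a pair $(z,v)$ of the same period such that $\dot z=Az+Bv+\phi$ and $v(t)\in S$. Moreover, $\mathcal G0=0$, and for functions of a common period

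$$\|\mathcal G\phi-\mathcal G\phi'\|_q\le K\|\phi-\phi'\|_q,\qquad q=1,2,\infty.$$

*Proof:* Let $e_1,\dots,e_n$ be the standard basis. For $e=\pm e_i$ we construct a solution $k_e=(z_e,v_e)$ of $\dot z=Az+Bv$ on $\mathbb R\setminus\{0\}$ in which $z_e$ jumps by $e$ at zero. The center component vanishes for $t<0$. After the jump it is steered to zero by an $S$-valued control $v_e$, which vanishes outside the steering interval. The stable and unstable components are the unique bounded solutions. Then $k_e$ decays exponentially in both time directions.

With $\phi_i^\pm$ the positive and negative parts of $\phi_i$, set

$$\mathcal G\phi=\sum_i\big(k_{e_i}*\phi_i^++k_{-e_i}*\phi_i^-\big).$$

The control lies in $S$ because $S$ is a closed convex cone. Young's inequality gives the bounds. □

*Lemma C.2:* There is $R_0>0$ with the following property. Let $\hat p=(\hat x,\hat u)$ be periodic, with $\hat x$ Lipschitz and $\hat u\in U_c$, and let $\rho=f(\hat p)-\dot{\hat x}$. If $\hat p$ and $\rho$ have size at most $R_0$, there is a process $p$ of the same period with

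$$u-\hat u\in S,\qquad\|p-\hat p\|_q\le K\|\rho\|_q\quad(q=1,2,\infty).$$

For a fixed period, $p$ depends continuously on $(\hat p,\rho)$ in $L_1$.

*Proof:* Solve

$$\delta=\mathcal G\big(E(\hat p+\delta)-E(\hat p)+\rho\big)$$

in an $L_\infty$ ball of radius $KR_0$. For small $R_0$, the right side maps this ball into itself and has Lipschitz constant at most $1/2$ in $\delta$, in each of the three norms. This gives existence, the bounds, and continuous dependence. The pair $p=\hat p+\delta$ satisfies $\dot x=f(p)$, and $u\in U_c$ by item 1 of Assumption 4.1. □

*Lemma C.3:* Each small feasible variation $w$ has a *partner* process $p$, and each small process $p$ has a partner feasible variation $w$, with the following properties. As the size tends to zero, uniformly in the period,

$$\|p-w\|_q=o(\|w\|_q)\quad(q=2,\infty),\qquad y(p)=\eta(\langle w\rangle)+O(\|w\|_2^2), \tag{C.1}$$

and, for $\xi\in\mathfrak M$,

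$$2\mu^Ty(p)=\Phi_\xi(w)+o(\|w\|_2^2), \tag{C.2}$$

$$2\alpha^Tg(y(p))=\Phi_\xi(w)+\ell_\xi(\langle w\rangle)+o(\|w\|_2^2). \tag{C.3}$$

*Proof:* Given $w$, apply Lemma C.2 to $\hat p=w$, whose residual is $E(w)$. Given $p$, take $w=p+\mathcal G(-E(p))$. In either case the quadratic bound on $E$ gives

$$\|p-w\|_1=O(\|w\|_2^2),\qquad\|p-w\|_q=O(\|w\|_\infty\|w\|_q)\quad(q=2,\infty).$$

This proves (C.1). Since $\langle f(p)\rangle=0$ and $\bar L_x=0$,

$$\mu^Ty(p)=\langle\mu^T\tilde f(p)+\lambda^Tf(p)\rangle=\bar L_u\langle u\rangle+\tfrac12\langle Q_\xi(p)\rangle+o(\|p\|_2^2).$$

Item 2 of Assumption 4.1 gives $\bar L_u\langle u\rangle=\bar L_u\langle v\rangle$, and (C.2) follows. Expanding $\alpha^Tg$ to second order yields (C.3). □

*Lemma C.4:* Let $R$ be small, let $p^1,\dots,p^N$ be processes of size at most $R$, and let $\delta>0$. There are processes $p^\theta$, $\theta\in\Delta$, of size at most $KR$, such that $y(p^\theta)$ is continuous in $\theta$ and

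$$\Big|y(p^\theta)-\sum\theta_iy(p^i)\Big|\le\delta .$$

The constant $K$ and the bound required of $R$ do not depend on $N$.

*Proof:* Take $\tau$ large. Let $\psi(t)$ be the smaller of $1$ and the distance from $t$ to the set of endpoints of the intervals $\tau I_i(\theta)$. On $\tau I_i(\theta)$ put $\hat p=(\psi x^i,u^i)$, and extend with period $\tau$.

The residual has size at most $KR$ and vanishes at distance greater than $1$ from the endpoints. Its $L_1$ norm is therefore $O(N/\tau)$. By dominated convergence, $\hat p$ and its residual are $L_1$-continuous in $\theta$. Lemma C.2 gives processes with continuous outputs equal to $\sum\theta_iy(p^i)+O(1/\tau)$, uniformly in $\theta$. □

## APPENDIX D

We prove Theorem 4.1. Part a) will be derived from the following hypothesis, which is weaker than local optimality:

$$\text{no sufficiently small process has }g_0,\dots,g_r<0\text{ and }h=0. \tag{D.1}$$

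Fix $R$ so small that Lemma C.4 applies and the processes it produces are covered by (D.1). Let $Z$ be the convex hull of the outputs of all processes of size at most $R$.

*Lemma D.1:* Assume (D.1). Let $\varepsilon_k>0$ and $y^k\in Z$ tend to zero, with $g_i(y^k)\le K\varepsilon_k^2$ for $0\le i\le r$ and $|h(y^k)|\le K\varepsilon_k^2$. After passing to a subsequence, there is $\xi\in\mathfrak M$ with $\alpha\ne0$ such that

$$\mu^Ty\ge0\quad\text{for all }y\in Z, \tag{D.2}$$

$$\liminf\varepsilon_k^{-2}\alpha^Tg(\tilde y^k)\ge0. \tag{D.3}$$

Here (D.3) holds along any further subsequence, for all $\tilde y^k\in Z$ with $\tilde y^k-y^k=O(\varepsilon_k^2)$.

*Proof:* Put $Z_k=(Z-y^k)/\varepsilon_k^2$, a set containing zero. By [20, Theorem 4.18], we may assume that $Z_k$ converges to a set $Z_\infty$. This means that every point of $Z_\infty$ is a limit of points $e_k\in Z_k$, and every cluster point of such a sequence lies in $Z_\infty$.

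We may also assume that $\varepsilon_k^{-2}g(y^k)\to b$, where some of the first $r+1$ components of $b$ may be $-\infty$. If $e_k\to e$, then

$$\varepsilon_k^{-2}g(y^k+\varepsilon_k^2e_k)\to b+Me. \tag{D.4}$$

Delete the infinite components and apply Lemma A.1 to $\{b+Me:e\in Z_\infty\}$.

Suppose ii) holds, with $b^i=b+Me^i$. Choose $e^i_k\in Z_k$ tending to $e^i$. Each point $y^k+\varepsilon_k^2e_k^i$ is a convex combination of finitely many outputs. Lemma C.4 therefore gives processes $p_k^\theta$ whose outputs are continuous in $\theta$ and lie within $\varepsilon_k^3$ of $y^k+\varepsilon_k^2\sum\theta_ie_k^i$. Uniformly in $\theta$, the retained components of $\varepsilon_k^{-2}g(y(p_k^\theta))$ tend to $\sum\theta_ib^i$, and the deleted ones tend to $-\infty$. For large $k$, ii) contradicts (D.1).

Hence i) holds. It gives $\alpha\ne0$, with $\alpha_0,\dots,\alpha_r\ge0$ and zero in the deleted positions, such that $\alpha^T(b+Me)\ge0$ on $Z_\infty$. With (D.4), this proves (D.3). For $y\in Z$ and $c>0$, convexity of $Z$ gives $c(y-y^k)\in Z_k$ for large $k$. Thus $cy\in Z_\infty$, and letting $c\to\infty$ proves (D.2).

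It remains to find $\lambda$. Let $\zeta\in\mathbb R^n$ and $\nu=\nu_1+\dots+\nu_N$ with $\nu_i\in\mathcal T$. Choose $u_i^k\in U_c$ and $\beta_i^k\downarrow0$ with $u_i^k/\beta_i^k\to\nu_i$, and put $\tau_k=\min_i\beta_i^k/N$. Let $\hat u^k$ have period $\tau_k$, equal $u_i^k$ on a fraction $\tau_k/\beta_i^k$ of the period, and vanish on the remainder. Then

$$\langle\hat u^k\rangle=\tau_k\nu+o(\tau_k),\qquad\|\hat u^k\|_1=O(\tau_k),\qquad\|\hat u^k\|_2^2=o(\tau_k).$$

Let $\hat x^k$ be periodic, with mean $\tau_k\zeta$ and derivative $B(\hat u^k-\langle\hat u^k\rangle)$. Then $\hat x^k=\tau_k\zeta+O(\tau_k^2)$. The sizes of this pair and of its residual tend to zero, and the residual has $L_1$ norm $\tau_k|A\zeta+B\nu|+o(\tau_k)$. Apply (D.2) to the process given by Lemma C.2, divide by $\tau_k$, and pass to the limit:

$$\mu^T(C\zeta+D\nu)+K|A\zeta+B\nu|\ge0 .$$

This holds, with one constant $K$, on the closed convex cone generated by $\mathbb R^n\times\mathcal T$. Apply the minimax theorem to the intersection of that cone with the unit ball, and to the ball $|\lambda|\le K$. It gives $\lambda$ such that

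$$\mu^T(C\zeta+D\nu)+\lambda^T(A\zeta+B\nu)\ge0$$

on the cone. Thus $\bar L_x=0$ and $\bar L_u\ge0$ on $\mathcal T$. Normalizing $(\alpha,\lambda)$ completes the proof. □

*Proof of part a):* By (C.2) and (D.2), every multiplier furnished by Lemma D.1 has $\kappa(\xi)\ge0$. Along a null sequence with $|\langle w^k\rangle|=o(\|w^k\|_2)$, the term $\ell_\xi$ is negligible. For such a sequence, the lower limit in the definition of $\kappa(\xi,\mathbf a)$ is therefore nonnegative.

Let $\mathbf a$ be critical. If every null sequence following $\mathbf a$ is of this kind, use Lemma D.1 with $y^k=0$.

Otherwise, pass to a subsequence of $\mathbf a$ followed by a null sequence $\hat w^k$ with $\|\hat w^k\|_2=O(|a^k|)$. Put $\varepsilon_k=|a^k|>0$, and let $y^k$ be the output of the partner of $\hat w^k$. By (C.1),

$$y^k=\eta(a^k)+O(\varepsilon_k^2).$$

Since $d(a^k)=O(\varepsilon_k^2)$, Lemma D.1 applies. It furnishes $\xi$ and a subsequence, again denoted by $\mathbf a$.

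Let $w^k$ follow $\mathbf a$. It suffices to treat subsequences along which $\|w^k\|_2/\varepsilon_k$ either tends to infinity or is bounded. The first case was settled above. In the second, the partners have outputs $\tilde y^k=y^k+O(\varepsilon_k^2)$. By (C.3) and (D.3),

$$\Phi_\xi(w^k)+\ell_\xi(\langle w^k\rangle)\ge-o(\varepsilon_k^2).$$

Since $\|w^k\|_2\ge|\langle w^k\rangle|\ge\varepsilon_k/2$ for large $k$, (4.1) follows. □

*Proof of necessity in part b):* Assume (2.2). Adjoin the output $y'=\|p\|_2^2$. Consider the problem without equality constraints whose cost and inequality functions are

$$g_i(y)-cy'\quad(0\le i\le r),\qquad\pm h_i(y)-cy'\quad(1\le i\le s).$$

This problem satisfies (D.1) and has the same function $d$ as the original one.

Let $(\hat\alpha,\lambda)$ be one of its multipliers. Subtracting the coefficient of $-h_i$ from that of $h_i$ gives a vector $\xi=(\alpha,\lambda)$ with the same $\bar L_x$ and $\bar L_u$. This vector is either zero or a positive multiple of an element of $\mathfrak M$. Hence Assumption 4.1 holds for the new problem. Its forms are

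$$\hat\Phi(w)=\Phi_\xi(w)-2c\Big(\sum_i\hat\alpha_i\Big)\|w\|_2^2,\qquad\hat\ell=\ell_\xi .$$

For each critical sequence, the proof of part a) gives a subsequence $\mathbf a$ and a multiplier with $\hat\alpha\ne0$ such that

$$\kappa(\xi),\ \kappa(\xi,\mathbf a)\ \ge\ 2c\sum_i\hat\alpha_i>0.$$

If $\xi\ne0$, normalize it. If $\xi=0$, then $\Phi_\xi=0$, and these inequalities force the absence of null sequences. All indices are then $+\infty$, and $\mathfrak M\ne\emptyset$ by part a). □

*Proof of sufficiency in part b):* Suppose uniform growth fails. Then there are nonzero processes $p^k$, of size tending to zero, with $\sigma(p^k)<\|p^k\|_2^2/k$. Their partners $w^k$ form a null sequence. Put $a^k=\langle w^k\rangle$. By (C.1), $d(a^k)=O(\|w^k\|_2^2)$. By (C.3),

$$\limsup_k\frac{\Phi_\xi(w^k)+\ell_\xi(a^k)}{\|w^k\|_2^2}\le0\qquad\text{for every }\xi\in\mathfrak M. \tag{D.5}$$

If $|a^k|=o(\|w^k\|_2)$ along a subsequence, then (D.5) gives $\kappa(\xi)\le0$ for every multiplier. This contradicts (4.2) for the zero sequence.

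Otherwise $\|w^k\|_2=O(|a^k|)$, so $(a^k)$ is critical. Then (D.5) gives $\kappa(\xi,\mathbf a)\le0$ for every subsequence $\mathbf a$ and every multiplier, again contradicting (4.2). □

## APPENDIX E

Fix $\xi\in\mathfrak M$ and omit it as a subscript. For convex $U_c$ we have $\bar L_uu\ge0$ on $U_c$. Items 1 and 2 of Assumption 4.1 give

$$\chi(\nu+\nu')\le\chi(\nu)\qquad(\nu'\in S). \tag{E.1}$$

*Lemma E.1:* Let $U_c$ be convex, and let $w^k$ be a null sequence with $\Phi(w^k)\le K\|w^k\|_2^2$. There are variations $\hat w^k$, of the same periods, such that

$$\|\hat w^k-w^k\|_2=o(\|w^k\|_2),\qquad\langle\chi(\hat v^k)\rangle\le2\bar L_u\langle v^k\rangle+o(\|w^k\|_2^2).$$

*Proof:* Fix $\delta\in(0,1)$. For every sufficiently small nonzero $u\in U_c$, either $2\bar L_uu\ge|u|^2/\delta$, or there is a vector $e$ with

$$\big|e-u/|u|\big|<\delta,\qquad\chi(e)<2\bar L_uu/|u|^2+\delta .$$

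Indeed, from a sequence of exceptions tending to zero, extract a subsequence on which $u/|u|$ and $\bar L_uu/|u|^2$ converge. The limit of $u/|u|$ then serves as $e$, a contradiction. The inequalities are strict, so $(e,\chi(e))$ can be taken as the first suitable member of a fixed countable dense subset of the graph of $\chi$. This choice is measurable.

Write $w=(z,v)$ for $w^k$, with $k$ large. Put $\check v(t)=0$ if $v(t)$ is zero or falls under the first alternative, and $\check v(t)=|v(t)|e$ otherwise. Then

$$\chi(\check v)\le2\bar L_uv+\delta|v|^2,\qquad|\check v-v|^2\le2\delta\bar L_uv+\delta^2|v|^2 .$$

The hypothesis gives $\bar L_u\langle v\rangle\le K\|w\|_2^2$, and hence $\|\check v-v\|_2^2\le K\delta\|w\|_2^2$. The pair

$$\hat w=(z,\check v)+\mathcal G\big(B(\check v-v)\big) \tag{E.2}$$

is a variation. Apply Lemma C.1 and (E.1), and let $\delta\to0$ sufficiently slowly as $k\to\infty$. □

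*Proof of Proposition 5.1:* Along any null sequence for which $\Phi(w^k)/\|w^k\|_2^2$ is bounded above, Lemma E.1 gives

$$\Phi(w^k)\ge\langle Q(\hat w^k)+\chi(\hat v^k)\rangle-o(\|w^k\|_2^2). \tag{E.3}$$

This proves (5.1).

For the converse, let $w\ne0$ be a variation with $\langle\chi(v)\rangle<\infty$, and let $\delta>0$. Partition a bounded set containing the values of $v$ into finitely many Borel cells of diameter at most $\delta$. In each cell that meets the domain of $\chi$, choose $\nu_i$ minimizing $\chi$ over the cell to within $\delta$.

If the epigraphs converge, then for all small $\varepsilon$ there are $\nu_i'$ with $|\nu_i'-\nu_i|\le\delta$ and $\chi_\varepsilon(\nu_i')\le\chi(\nu_i)+\delta$. Let $\check v=\nu_i'$ wherever $v$ lies in the $i$th cell, and define $\hat w$ by (E.2). For small $\varepsilon$, the variation $\varepsilon\hat w$ is feasible, and

$$\|\hat w-w\|_\infty=O(\delta),\qquad\varepsilon^{-2}\Phi(\varepsilon\hat w)\le\langle Q(w)+\chi(v)\rangle+O(\delta).$$

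Letting $\varepsilon\to0$ and then $\delta\to0$ gives equality in (5.1).

Finally, let $U_c$ be semialgebraic. The distance from a fixed point to the epigraph of $\chi_\varepsilon$ is then a semialgebraic function of $\varepsilon$. It is monotone for small $\varepsilon$ and so has a limit. Thus the inner and outer limits of the epigraphs coincide. □

*Proof of Theorem 5.2:* Let $W$ be a right inverse of $\varphi'(0)$, and introduce the control variable

$$u'=u+W[\varphi(u)-\varphi'(0)u].$$

This local diffeomorphism has derivative $I$ at zero and satisfies $\varphi'(0)u'=\varphi(u)$. It preserves local optimality, uniform growth, and the multipliers, and it replaces $Q_\xi$ by $\hat Q_\xi$. We may therefore assume that $U_c=\mathcal T=\{u:\varphi'(0)u\le0\}$ and $Q_\xi=\hat Q_\xi$. Assumption 4.1 holds with $S=F$, by the Hautus criterion.

For necessity in a) and b), let $a\in\mathfrak D$ and apply Theorem 4.1 to the critical sequence $a/k$. For $(\zeta,\nu)\in\mathcal E$ with frequency $\omega$, the variations $k^{-1}\operatorname{Re}[(\zeta,\nu)e^{j\omega t}]$ are feasible. They show that $Q_\xi\ge\kappa(\xi)|\cdot|^2$ at every nonzero point of $\mathcal E$; for $\omega=0$, use the real and imaginary parts separately. If $a\ne0$, the constant variations $a/k$ give

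$$Q_\xi(a)+\ell_\xi(a)\ge\kappa(\xi,\mathbf a)|a|^2.$$

This proves necessity.

For sufficiency, let $\xi^0$ be a multiplier with $\gamma>0$. Adding a small multiple of $\xi^0$ to an element of $\mathfrak M_\Pi^+$ and normalizing preserves the strict inequalities. We may thus use only multipliers with $\gamma>0$, for which $\chi$ is zero on $F$ and $+\infty$ elsewhere. By Parseval's identity, each variation $\hat w$ with $\hat v\in F$ and mean $\hat a$ satisfies

$$\langle Q_\xi(\hat w)\rangle\ge Q_\xi(\hat a)+c\big(\|\hat w\|_2^2-|\hat a|^2\big)\ge c\|\hat w\|_2^2 . \tag{E.4}$$

Hence $\kappa(\xi)\ge c$ by (5.1).

Let $\mathbf a$ be critical. If $a^k=0$ infinitely often, or if no null sequence follows $\mathbf a$, any such multiplier satisfies (4.2) on a subsequence. Otherwise, pass to a subsequence that is followed by a null sequence and on which $a^k/|a^k|\to a=(\zeta_0,\nu_0)$. Then $d(a)=0$ and $\nu_0\in\mathcal T$. For the multiplier $\xi^0$,

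$$0\le\bar L_u\nu_0=(\alpha^0)^TM\eta(a)\le0 .$$

Therefore $\nu_0\in F$ and $a\in\mathfrak D$. Choose $\xi$ for this $a$, and decrease $c$ so that $Q_\xi(a)+\ell_\xi(a)\ge c>0$.

Let $w^k$ follow $\mathbf a$, with $\Phi_\xi(w^k)/\|w^k\|_2^2$ bounded above; other subsequences contribute $+\infty$ to the lower limit. The variations of Lemma E.1 have $\hat v^k\in F$ and means $|a^k|a+o(\|w^k\|_2)$. By (E.3) and the first inequality in (E.4),

$$\Phi_\xi(w^k)+\ell_\xi(\langle w^k\rangle)\ge c\|w^k\|_2^2-o(\|w^k\|_2^2).$$

Thus $\kappa(\xi,\mathbf a)\ge c$, and Theorem 4.1 b) applies. □
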